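# A short derivation of the maxbias curve of the least trimmed median and related estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Croux, Rousseeuw and Van Bael (1996) determined the maxbias curve of regression estimators that minimize a nested scale built from an inner median and outer quantiles of order at most 1/2. Their model has spherical carriers with unimodal, atomless projections and a symmetric, unimodal, positive error density, and it satisfies an additional monotonicity condition (GF). We give a short, self-contained proof of their theorem. A single inequality, together with its reverse, covers all the extremal contaminations, so no contaminated distribution has to be computed. The proof also shows that (GF) can be dropped when the error density is strictly unimodal. This extends the formula to Student errors with gaussian carriers, for which (GF) is false. Brief proofs of their two finite-sample theorems are included.

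*AMS Subject Classification:* 62F35, 62J05.

*Key words and phrases:* Breakdown point; least trimmed median; maxbias curve; nested scale; unimodality.

## 1 INTRODUCTION

Consider observations following
$$y_i=\beta^t x_i+\alpha+\sigma e_i,\qquad i=1,\dots,n,$$
with carriers $x_i\in\mathbb R^{p-1}$ independent of the errors $e_i$, and $n\ge p\ge2$. Write $r_i=r_i(\beta)=y_i-\beta^tx_i$. Croux, Rousseeuw and Van Bael (1996), henceforth CRV, estimate the slope by a minimizer $\hat\beta_{\rm NL}$ of the *nested L-scale*
$$s_{\rm NL}(\beta)=\sum_{k=1}^n b_k\{H(r_i);\,1\le i\le n\}_{(k)},\qquad H(r_i)=\sum_{k=1}^n a_k\{|r_i-r_j|;\,1\le j\le n\}_{(k)}. \tag{1.1}$$
Here $(k)$ marks the $k$-th smallest value, and the coefficients are nonnegative, with the $b_k$ not all zero. Put $h_p=[(n+p+1)/2]$ and let $H(r_i)$ be the high median of the distances $|r_i-r_j|$. Averaging the $h_p$ smallest $H(r_i)$ then gives the *least trimmed median* (LTM) estimator. Taking the one of rank $h_p$ gives the *least median of medians* (LMM).

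The main result of CRV, their Theorem 3, is a formula for the maxbias curve of a class containing both estimators. Their proof follows the strategy of Martin, Yohai and Zamar (1989), as does ours. One compares the largest value that the objective can take at the true slope with the smallest value it can take at a false slope, and a remote leverage point shows that the comparison is sharp.

Berrendero and Zamar (2001) turned this strategy into a general theorem for objectives that are monotone functionals of the distribution of the absolute residuals; see also Berrendero, Mendes and Tyler (2007, Section 3). The scale (1.1) is not given in that form, and we know of no other proof of the theorem of CRV. The extreme values of the univariate scale behind the LMM go back to Rousseeuw and Croux (1993).

Most of the work in CRV goes into sharpness. They compute the inner function and its distribution piecewise, at two different slopes, along a sequence of contaminations. We avoid these computations by observing that *the intervals which determine the extreme values all contain the origin*. This has two consequences. First, an atom at the origin adds its whole mass to each of these intervals. Second, the mass of such an interval is the average of the masses of two centered intervals, which makes it monotone in the slope. The second fact supplies a monotonicity that CRV had to assume.

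Our theorems are numbered as in CRV. Section 2 deals briefly with existence and the breakdown point. Section 3, which is independent of it, contains the main result, and Section 4 compares the two proofs. All proofs are in the appendices.

## 2 ROBUSTNESS AT FINITE SAMPLES

Existence of the estimator needs no condition on the design.

**Theorem 1.** *For any sample and any nonnegative coefficients, $s_{\rm NL}$ attains its minimum.*

The breakdown point $\varepsilon_n^*$ is the smallest fraction of the observations whose replacement can make the estimate arbitrarily large. The carriers are in *general position* if no affine hyperplane of $\mathbb R^{p-1}$ contains $p$ of them. As in CRV, we require that $a_k=b_k=0$ for $k>h_p$, and that
$$\text{(i) } a_{h_p}>0,\qquad\text{or}\qquad\text{(ii) } b_{h_p}>0\text{ and }a_{k_0}>0\text{ for some }k_0>n/2. \tag{2.1}$$

**Theorem 2.** *If the coefficients satisfy these conditions and the carriers are in general position, then, whichever minimizer is chosen,*
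$$\varepsilon_n^*(\hat\beta_{\rm NL})=\frac{[(n-p)/2]+1}{n}.$$

The proof uses the counting argument of Rousseeuw (1984) and the comparison with the shortest half due to CRV. Working with ranges removes their auxiliary location estimator and their neighborhoods of hyperplanes.

## 3 MAXBIAS CURVES

For a distribution $Q$ on the line, put
$$H_Q(r)=\min\{v\ge0;\ Q[r-v,r+v]\ge\tfrac12\}.$$
This function is Lipschitz with constant 1. Let $L_Q(v)=Q\{r;\,H_Q(r)\le v\}$ and $L_Q^{-1}(t)=\inf\{v;\,L_Q(v)\ge t\}$. Given a finite nonzero measure $\mu$ on $(0,\frac12]$, the nested scale of $Q$ is
$$S(Q)=\int L_Q^{-1}(t)\,\mu(dt). \tag{3.1}$$
In the notation of CRV we have $\mu(dt)=h_1(t)\,dt$, and (3.1) is the case $h_2^+=\delta_{1/2}$, $\alpha_1\le\frac12$ treated in their Theorem 3. Lebesgue measure gives the LTM, and $\mu=\delta_{1/2}$ gives the LMM.

If $(x,y)\sim K$, let $s(\beta,K)$ be the scale (3.1) of the distribution of $y-\beta^tx$, and let $T(K)$ be any minimizer of $s(\cdot,K)$. By equivariance we take the true slope to be zero. Thus under the model $K_0$ the variables $x\sim G_0$ and $y\sim F_0$ are independent. The maxbias is
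$$B_\varepsilon(T)=\sup\{|T(K)|;\ K=(1-\varepsilon)K_0+\varepsilon K^*\},$$
where $K^*$ is arbitrary. We assume throughout:

- **(G)** $G_0$ is spherical, and for $\beta\ne0$ the distribution of $\beta^tx$ is unimodal with no mass at zero.
- **(F)** $F_0$ has an even, positive density $f_0$ that is nonincreasing on $(0,\infty)$.

Under $K_0$ the distribution of $y-\beta^tx$ depends only on $c=|\beta|$, and we call it $P_c$. The third assumption of CRV, with degenerate endpoints omitted, is:

- **(GF)** For all $0\le\theta<1$ and $0<\eta<1$, the interval of $P_c$-mass $\eta$ centered at the $\theta$-quantile of $|y-\beta^tx|$ has a radius that is strictly increasing in $c$.

Fix $0\le\varepsilon<\frac12$, and let $\nu_c=(1-\varepsilon)P_c$ be the clean part of the residual distribution. It has a positive density and total mass above $\frac12$. For $0\le m\le\varepsilon$ and $0<t\le\frac12$ we may therefore define nonnegative numbers $\rho_c$, $q$ and $w=w_m(c,t)$ by
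$$\nu_c[-\rho_c,\rho_c]=\tfrac12,\qquad \nu_c[-q,q]=(t-m)_+,\qquad \nu_c[q-w,q+w]=\tfrac12-m. \tag{3.2}$$
One may think of $m$ as the amount of contamination placed at the origin. Put
$$\Psi_m(c)=\int w_m(c,t)\,\mu(dt). \tag{3.3}$$

The two quantities in the theorem of CRV are special cases of (3.3). Their $g^+(r)$ is the radius of the interval centered at $r$ with $\nu_0$-mass $\frac12$. Their $g^-_\beta(r)$ is the radius of the one with $\nu_{|\beta|}$-mass $\frac12-\varepsilon$. Writing $F^+_{0,\beta}$ for the model distribution function of $|y-\beta^tx|$, their definitions (3.12) and (3.10) read
$$s_1=\int g^+\Big(F_0^{-1}\Big(\frac{1+t-\varepsilon}{2(1-\varepsilon)}\Big)\Big)\,\mu(dt)=\Psi_0(0),$$
$$\tilde h(\varepsilon,|\beta|)=\int g_\beta^-\Big((F^+_{0,\beta})^{-1}\Big(\frac{(t-\varepsilon)_+}{1-\varepsilon}\Big)\Big)\,\mu(dt)=\Psi_\varepsilon(|\beta|).$$

The first lemma concerns the model alone.

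**Lemma 1.** *Under (G) and (F) we have $q\le w\le2\rho_c$, and $\rho_c$ is nondecreasing in $c$. The function $\Psi_m$ is continuous, nondecreasing and unbounded. It is strictly increasing if (GF) holds or if $f_0$ is strictly decreasing on $(0,\infty)$.*

The second lemma is all that we need to know about contamination.

**Lemma 2.** *Assume (G) and (F). Let $Q=\nu_c+\nu^*$, where $\nu^*$ is a measure of total mass $\varepsilon$, and let $0\le m\le\varepsilon$.*

*(a) If $\nu^*\{0\}\ge m$, then $S(Q)\le\Psi_m(c)$.*

*(b) If $\nu^*[-5\rho_c,5\rho_c]\le m$, then $S(Q)\ge\Psi_m(c)$.*

The hypothesis of (a) always holds for $m=0$, and that of (b) always holds for $m=\varepsilon$. These two cases bound the bias from above. Interchanging the two values of $m$ bounds it from below.

**Theorem 3.** *Assume (G) and (F), and let $\mu$ be a finite nonzero measure on $(0,\frac12]$. For $\varepsilon<\frac12$, the solutions $c\ge0$ of $\tilde h(\varepsilon,c)=s_1$ form a nonempty compact interval $[c_-,c_+]$, and*
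$$c_-\le B_\varepsilon(T)\le c_+ .$$
*If in addition (GF) holds, or $f_0$ is strictly decreasing on $(0,\infty)$, then the solution is unique and*
$$B_\varepsilon(T)=\tilde h^{-1}(\varepsilon,s_1). \tag{3.4}$$
*For $\varepsilon\ge\frac12$ we have $B_\varepsilon(T)=\infty$.*

With (GF) assumed, this contains Theorem 3 of CRV in full. At the standard gaussian model $P_c=N(0,1+c^2)$. Hence $\Psi_\varepsilon(c)=\sqrt{1+c^2}\,\Psi_\varepsilon(0)$, and (3.4) becomes
$$B_\varepsilon(T)^2=\{\Psi_0(0)/\Psi_\varepsilon(0)\}^2-1 .$$

**Remark:** Condition (GF) is a real restriction. Appendix B shows that it fails for gaussian carriers and Student errors, including Cauchy errors. These densities are strictly unimodal, so (3.4) nevertheless holds for them.

## 4 DISCUSSION

The formula (3.4) and the extremal contamination are due to CRV. The two cases of Lemma 2 that hold for every $\nu^*$ correspond to their inequalities (B.2) and (B.3). What is new is that the same two arguments, with $m$ left free, also prove sharpness. This replaces the explicit calculations (B.5)–(B.13) of CRV, including their passage to a convergent subsequence. One leverage point at a finite distance suffices, and the case $\varepsilon\ge\frac12$ needs no limit either.

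The restriction $t\le\frac12$ is what yields $q\le w$. In terms of (GF), it says that only pairs with $\theta\le\eta$ occur, and for these the monotonicity follows from symmetry and unimodality. Like CRV, we do not treat outer scores beyond $\frac12$ or inner functions other than the median. If $f_0$ has flat parts and (GF) is not assumed, Theorem 3 only places the maxbias in $[c_-,c_+]$.

## Appendix A Proofs of Section 2

**Proof of Theorem 1.** Fix successively the order of the $r_i$, the order of the $|r_i-r_j|$, and the order of the $H(r_i)$. This covers $\mathbb R^{p-1}$ by finitely many closed polyhedra, on each of which $s_{\rm NL}$ is affine and nonnegative. An affine function that is bounded below on a nonempty polyhedron attains its minimum there. $\square$

**Proof of Theorem 2.** Write $h=h_p$, so that $n-h=[(n-p)/2]$ and $2h-n\ge p$. Let $D(\beta)$ be the smallest range of $h$ of the residuals. There are constants $\gamma,\delta>0$, depending only on the coefficients, such that
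$$\gamma D\le s_{\rm NL}\le\delta D. \tag{A.1}$$
Indeed, each of $h$ residuals with range $D$ has $H(r_i)\le D\sum a_k$, which gives the upper bound. In case (i) of (2.1), every $r_i$ has $H(r_i)\ge a_hD/2$, which gives the lower bound. In case (ii), there are $h$ residuals with $H(r_i)\le s_{\rm NL}/b_h$. The closed intervals of radius $s_{\rm NL}/(a_{k_0}b_h)$ around them each contain more than half of the sample, so they meet pairwise. Hence $D\le2s_{\rm NL}/(a_{k_0}b_h)$.

Let $R$ be the range of the original responses. By general position, the range of $\beta^tx_i$ over any $p$ original carriers is a norm in $\beta$. So all these ranges are at least $\kappa|\beta|$ for some $\kappa>0$. Now replace at most $n-h$ observations. Then $h$ original points remain, so $D(0)\le R$. Any $h$ points include $p$ original ones, so $D(\beta)\ge\kappa|\beta|-R$. By (A.1), every minimizer satisfies $\gamma(\kappa|\hat\beta|-R)\le\delta R$, and there is no breakdown.

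Next replace $n-h+1$ observations by copies of $(\lambda u,\lambda c)$, where $|u|=1$ and $c>1$. As $n-h+1<h$, any $h$ points include both a copy and an original point. At $\beta=cu$ the copies have residual zero, so $D(cu)$ does not depend on $\lambda$. For $|\beta|\le c-1$ their residual is at least $\lambda$, so $D(\beta)\to\infty$ uniformly on this ball as $\lambda\to\infty$. By (A.1), every minimizer has norm above $c-1$ for large $\lambda$, and $c$ is arbitrary. $\square$

## Appendix B Proofs of Section 3

We first recall two classical facts. If a measure $P$ has an even density $f$ that is nonincreasing on $(0,\infty)$, then for $v>0$
$$P[r-v,r+v]\ \text{ is even in } r \text{ and nonincreasing in } |r|. \tag{B.1}$$
Indeed, its derivative at almost every $r>0$ is $f(r+v)-f(|r-v|)\le0$. This is the univariate case of Anderson (1955).

Let $z$ be the first coordinate of $x$, so that $P_c$ is the distribution of $y-cz$. By (G), $z$ is a mixture of uniform variables on intervals $[-v,v]$. For $c>0$ the density of $P_c$ is thus a mixture of the functions $r\mapsto P_0[r-cv,r+cv]/(2cv)$. It is therefore even and nonincreasing in $|r|$ (Wintner 1938), and (B.1) applies to every $\nu_c$. Moreover, for $v>0$,
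$$P_c[-v,v]=E\,P_0[cz-v,cz+v]\ \text{ is nonincreasing in } c \text{ and tends to } 0 \text{ as } c\to\infty. \tag{B.2}$$
If $f_0$ is strictly decreasing on $(0,\infty)$, the decrease in (B.1) is strict for $P_0$, and hence so is the decrease in (B.2).

**Proof of Lemma 1.** By (B.1) and $t\le\frac12$,
$$\nu_c[0,2q]\le\nu_c[-q,q]\le\tfrac12-m=\nu_c[q-w,q+w],$$
so $q\le w$. Since $q\le\rho_c$, the interval $[q-2\rho_c,q+2\rho_c]$ contains $[-\rho_c,\rho_c]$, so $w\le2\rho_c$. By (B.2), both $q$ and $\rho_c$ are nondecreasing in $c$.

Let $c<c'$, and let $q',w'$ belong to $c'$. Because $q'\le w'$, any symmetric measure with a density gives $[q'-w',q'+w']$ the average of the masses of the centered intervals with radii $w'-q'$ and $w'+q'$. Applying (B.2) and then (B.1), we get
$$\tfrac12-m=\nu_{c'}[q'-w',q'+w']\le\nu_c[q'-w',q'+w']\le\nu_c[q-w',q+w'].$$
Thus $w\le w'$. If $f_0$ is strictly decreasing on $(0,\infty)$, the first inequality is strict, and $w<w'$. Under (GF), $w<w'$ holds by assumption.

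The distribution function $E\,F_0(r+cz)$ of $P_c$ is jointly continuous in $(c,r)$ and strictly increasing in $r$. Hence $q$ and $w$ are continuous in $c$. Also $\nu_c[-w,w]\ge\frac12-m>0$ by (B.1), so (B.2) forces $w\to\infty$ as $c\to\infty$. Integrating over $t$, with dominated and monotone convergence, gives the claims about $\Psi_m$. $\square$

**Proof of Lemma 2.** It suffices to compare $L_Q^{-1}(t)$ with $w$ for each $t\in(0,\frac12]$.

(a) Let $|r|\le q$. The interval $[r-w,r+w]$ has $\nu_c$-mass at least $\frac12-m$ by (B.1), and it contains the origin because $q\le w$. So its $Q$-mass is at least $\frac12$. Thus $H_Q\le w$ on $[-q,q]$. Since $Q[-q,q]\ge(t-m)_++m\ge t$, we obtain $L_Q^{-1}(t)\le w$.

(b) Let $0\le v<w$, and consider the closed set $A=\{r;\,H_Q(r)\le v\}$. We must show that $Q(A)<t$, and may assume that $A$ is nonempty.

For $r\in A$, the interval $I=[r-v,r+v]$ has $Q$-mass at least $\frac12$, and so does $[-\rho_c,\rho_c]$. These two intervals meet, because $Q$ gives positive mass to the complement of their union. As $v<2\rho_c$, it follows that $I\subset[-5\rho_c,5\rho_c]$. Hence $\nu^*(I)\le m$, and
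$$\nu_c[r-w,r+w]>\nu_c(I)\ge\tfrac12-m=\nu_c[q-w,q+w].$$
By (B.1) this implies $|r|<q$. So $A$ is a closed subset of $(-q,q)$. In particular $q>0$, which means $t>m$. As $q\le\rho_c$, we conclude that
$$Q(A)\le\nu_c(A)+m<\nu_c[-q,q]+m=t. \qquad\square$$

**Proof of Theorem 3.** Let $\varepsilon<\frac12$ and $K=(1-\varepsilon)K_0+\varepsilon K^*$. The distribution of $y-\beta^tx$ has the form $\nu_{|\beta|}+\nu^*$. Lemma 2(a) with $m=0$ and Lemma 2(b) with $m=\varepsilon$ give
$$s(0,K)\le\Psi_0(0)=s_1,\qquad s(\beta,K)\ge\Psi_\varepsilon(|\beta|)\quad\text{for all }\beta. \tag{B.3}$$
In particular $\Psi_\varepsilon(0)\le s_1$. By Lemma 1, the solutions of $\Psi_\varepsilon(c)=s_1$ form a nonempty compact interval $[c_-,c_+]$, which is a single point under either additional condition. By (B.3) we have $\Psi_\varepsilon(|T(K)|)\le s_1$, so $B_\varepsilon(T)\le c_+$.

For the lower bound we may suppose $c_->0$. Take $0\le c_0<c_1<c_-$, a unit vector $u$, and $\lambda>5\rho_{c_0}/(c_1-c_0)$. Let $K^*$ be the point mass at $(\lambda u,\lambda c_1)$. Its residual is zero at $\beta=c_1u$, and it exceeds $5\rho_{c_0}\ge5\rho_{|\beta|}$ whenever $|\beta|\le c_0$. For all such $\beta$, Lemma 2(a) with $m=\varepsilon$ and Lemma 2(b) with $m=0$ give
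$$s(c_1u,K)\le\Psi_\varepsilon(c_1)<s_1=\Psi_0(0)\le\Psi_0(|\beta|)\le s(\beta,K).$$
Hence $|T(K)|>c_0$. Letting $c_0\uparrow c_-$ yields $B_\varepsilon(T)\ge c_-$.

Finally, let $\varepsilon\ge\frac12$. Choose any $\beta_*$, and let $K^*$ be the distribution of $(x,\beta_*^tx)$ with $x\sim G_0$. At $\beta_*$, at least half of the residual mass sits at zero, so $s(\beta_*,K)=0$. At any other $\beta$ the residual distribution $Q$ has no atoms. Then $H_Q>0$ everywhere, so $L_Q^{-1}(t)>0$ for all $t>0$, and $s(\beta,K)>0$. Thus $T(K)=\beta_*$, and $B_\varepsilon(T)=\infty$. $\square$

**Remark:** The definition of $T$ presupposes a minimizer, and for $\varepsilon<\frac12$ there always is one. Let $H_\beta$ and $L_\beta$ refer to the residual distribution at $\beta$. By Fatou's lemma, $K(|y-\beta^tx-r|\le v)$ is upper semicontinuous in $(\beta,r,v)$, so the set $\{(\beta,r,v);\,H_\beta(r)\le v\}$ is closed. By the same lemma, $L_\beta(v)$ is then upper semicontinuous in $(\beta,v)$. Therefore $L_\beta^{-1}(t)$, and with it $s(\beta,K)$, is lower semicontinuous in $\beta$. By (B.3) and Lemma 1, $s(\beta,K)\to\infty$ as $|\beta|\to\infty$.

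**Failure of (GF) for Student errors.** The following calculation reflects the known link between log-concavity and dispersion under convolution (Lewis and Thompson 1981). Let $z$ be standard gaussian, and let $f_0$ be the Student density with $k$ degrees of freedom. The density $f_\tau$ and distribution function $F_\tau$ of $y-\sqrt{2\tau}\,z$ satisfy $\partial_\tau f_\tau=f_\tau''$ and $\partial_\tau F_\tau=f_\tau'$. Fix $q_0>\sqrt k$ and define $q_\tau$ by $F_\tau(q_\tau)=F_0(q_0)$. Then $dq_\tau/d\tau=-f_\tau'(q_\tau)/f_\tau(q_\tau)$, so
$$\frac{d}{d\tau}f_\tau(q_\tau)\Big|_{\tau=0}=f_0(q_0)\,(\log f_0)''(q_0)=f_0(q_0)\,\frac{(k+1)(q_0^2-k)}{(k+q_0^2)^2}>0 .$$
Fix $\tau>0$ with $f_\tau(q_\tau)>f_0(q_0)$. As $\eta\downarrow0$, the interval of mass $\eta$ centered at $q_\tau$ has radius asymptotic to $\eta/(2f_\tau(q_\tau))$. For small $\eta$ this radius is therefore smaller at $c=\sqrt{2\tau}$ than at $c=0$. So (GF) fails at $\theta=2F_0(q_0)-1$. $\square$
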